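# On the Complexity of Selecting Informative Features in Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing which features to observe, under a budget, so as to learn the most about a class variable is a basic task in feature selection, diagnosis and sensing. For naive Bayes models, the standard guarantee is a factor of $1-1/e$ on the *information gain*. The matching hardness result needs a target with many states, which leaves open the common case of a few classes. In this paper, we determine the complexity of that case. For every fixed number $K\ge2$ of classes, we give a deterministic algorithm that comes within $\varepsilon$ of the optimal information gain in time $\mathrm{poly}(N)\cdot2^{O(\log^{2K-1}(1/\varepsilon))}$, where $N$ is the input length. We prove that this dependence on $\varepsilon$ is optimal for every $K$ under the Exponential Time Hypothesis. In particular, precision costs $2^{\Theta(\log^3(1/\varepsilon))}$ in binary classification, and there is no fully polynomial approximation scheme. Finally, we extend the algorithm to latent class models, and show that selecting features for accuracy is NP-hard already at inverse polynomial precision.

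## 1 Introduction

A classifier often has to pay for its inputs. A physician orders only some of the available tests, and a sensor network powers only some of its sensors. When a probabilistic model of the domain is at hand, it is natural to choose the affordable features that have the largest mutual information with the class.

The simplest model in which this choice is nontrivial is naive Bayes. Krause and Guestrin [12] showed that conditional independence makes the information gain submodular, so that greedy selection attains a $1-1/e$ fraction of the optimum, up to a sampling error. They also showed that this factor cannot be improved unless P = NP. Their hard instances, however, have a target made of many variables. They say nothing about a model with two classes, or ten. How closely the optimum can be approached there, and at what cost, has to our knowledge remained open.

In this work, we answer both questions for every fixed number $K$ of classes. The optimum can be approached within any $\varepsilon$, in time polynomial in the model and quasi-polynomial in $1/\varepsilon$. Our algorithm summarizes a set of features by rounded moments of its log-likelihood ratios. The summary has about $\log^{2K-1}(1/\varepsilon)$ bits, and it suffices to keep one set for each summary.

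Moreover, we show that this number of bits is the right one. Information gain at precision $\varepsilon$ can encode a Boolean formula of size $\Omega(\log^{2K-1}(1/\varepsilon))$. Under the Exponential Time Hypothesis (ETH), our dependence on $\varepsilon$ is therefore optimal up to the constant in the exponent.

We close with two applications. The first is to latent class models, where information gain is no longer submodular. The second is to selection for classification accuracy.

## 2 Information gain and feature selection

A naive Bayes model has a class variable $Y\in[K]$ with prior $\theta$, and finitely valued features $X_1,\dots,X_n$ that are independent given $Y$. For $S\subseteq[n]$, an assignment $\mathbf x_S$ has the *likelihood vector* $p(\mathbf x_S)\in\mathbb R_{\ge0}^K$ with entries $\prod_{i\in S}\Pr(x_i\mid y)$. We write $\circ$ for the coordinatewise product, and define

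$$\varphi(a)\triangleq\Big(\sum_ya_y\Big)\ln\Big(\sum_ya_y\Big)-\sum_ya_y\ln a_y .$$

This function is homogeneous of degree one. The conditional entropy $H(Y\mid\mathbf X_S)$ and the information gain are

$$L(S)=\sum_{\mathbf x_S}\varphi\big(\theta\circ p(\mathbf x_S)\big),\qquad I(S)=L(\emptyset)-L(S).\tag{1}$$

Each feature has a nonnegative cost, and $S$ is *feasible* if its total cost is at most a budget $B$. Our task is to maximize $I(S)$ over feasible sets. We call the maximum $\mathrm{OPT}$.

All inputs are rationals written in binary, with total length $N$. Throughout, $K\ge2$ is fixed and $0<\varepsilon<1/2$. Polynomials, implicit constants and the constant $C$, whose value may change between occurrences, depend only on $K$.

## 3 Likelihood moments of naive Bayes models

The sum in Equation 1 has exponentially many terms, and $\varphi$ does not factor over the features. This section rewrites it using quantities that do. All proofs are in the Supplement.

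**Hellinger transforms.** Let $A\subseteq[K]$ be a set of $k\ge2$ classes, which we number $1,\dots,k$. The letter $A$ always ranges over such sets. For $t\in\mathbb C^{k-1}$, put

$$t_k=-(t_1+\dots+t_{k-1}),\qquad z_y=1/k+\mathrm it_y,\qquad a^z=\prod_{y\in A}a_y^{z_y},$$

with $a^z=0$ if $a_y=0$ for some $y\in A$. Note that $\sum_yz_y=1$. The *Hellinger transform* [14] of $S$ is

$$M_{S,A}(t)\triangleq\sum_{\mathbf x_S}p(\mathbf x_S)^z .$$

By conditional independence, disjoint sets satisfy

$$M_{S\cup S',A}=M_{S,A}\cdot M_{S',A}.\tag{2}$$

**Entropy as an integral.** Define

$$G_A(a)\triangleq\int_0^\infty\prod_{y\in A}(1-e^{-ra_y})\,\frac{dr}{r^2},\qquad\kappa_A(t)\triangleq(2\pi)^{1-k}\prod_{y\in A}\frac{\Gamma(1-z_y)}{z_y}.$$

**Proposition 1.** *For all $a\in\mathbb R_{\ge0}^K$,*

$$\varphi(a)=\sum_A(-1)^{|A|}G_A(a),\qquad G_A(a)=\int_{\mathbb R^{k-1}}\kappa_A(t)\,a^z\,dt .$$

*For real $t$ we have $C^{-1}e^{-4\|t\|_1}\le|\kappa_A(t)|\le Ce^{-3\|t\|_1/2}$. Consequently,*

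$$I(S)=\sum_A(-1)^{|A|}\int_{\mathbb R^{k-1}}\kappa_A(t)\,\theta^z\,\big(1-M_{S,A}(t)\big)\,dt.\tag{3}$$

For $K=2$ the kernel is $2/((1+4t^2)\cosh\pi t)$, and we recover the known spectral form of the Jensen–Shannon divergence [6].

**Strength of a set.** We measure how well $S$ separates the classes in $A$ by its *strength*, $\Delta_A(S)\triangleq1-M_{S,A}(0)\in[0,1]$. The strength controls the transform on a whole complex strip. Let $\rho=K^{-2}$.

**Proposition 2.** *For all $S$ and $A$:*

1. *If $t$ is real, then $|M_{S,A}(t)|\le1-\Delta_A(S)$.*
2. *If $\|\mathrm{Im}\,t\|_\infty\le\rho$, then $|M_{S,A}(t)|\le1$ and $|1-M_{S,A}(t)|\le C(1+\|t\|_\infty^2)\,\Delta_A(S)$.*
3. *$\theta_{\min}\,\Delta_A(S)\le C\,I(S)$, where $\theta_{\min}=\min_y\theta_y$.*

## 4 Selecting features by their moments

We can now state our algorithmic result.

**Theorem 1.** *There is a deterministic algorithm that finds a feasible set $S$ with $I(S)\ge\mathrm{OPT}-\varepsilon$ in time*

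$$\mathrm{poly}(N)\cdot2^{O(\log^{2K-1}(1/\varepsilon))}.$$

*If $\theta_{\min}>0$, the same set satisfies $I(S)\ge(1-\varepsilon/\theta_{\min})\,\mathrm{OPT}$.*

The budget is met exactly. For priors bounded away from zero, the second guarantee gives a $(1-\varepsilon)$-approximation within the same time bound.

We first discard features that cost more than $B$, and add constant features of cost zero until $n\ge4$ is a power of two. Let

$$\Delta_0=\max_{i,A}\Delta_A(\{i\}),\qquad\Delta^*=\max_{S\text{ feasible},\,A}\Delta_A(S),$$

so that $\Delta_0\le\Delta^*\le1$. If every feature is independent of $Y$, we return the empty set. Otherwise $\Delta_0>0$. The algorithm has two parameters: a frequency cutoff $T\ge1$ and a tolerance $0<\delta\le1/2$.

### 4.1 Signatures: Finitely many rounded moments

Expand the transform around a real point $t_0$ as $M_{S,A}(t_0+\rho u)=\sum_\alpha\mu_{S,\alpha}u^\alpha$. The coefficients are weighted mixed moments of the log-likelihood ratios:

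$$\mu_{S,\alpha}=\frac{(\mathrm i\rho)^{|\alpha|}}{\alpha!}\sum_{\mathbf x_S}p(\mathbf x_S)^{z(t_0)}\prod_{y<k}\Big(\ln\frac{p_y(\mathbf x_S)}{p_k(\mathbf x_S)}\Big)^{\alpha_y}.\tag{4}$$

The sum is over assignments that have positive likelihood under every class in $A$. For disjoint sets, Equation 2 gives

$$\mu_{S\cup S',\alpha}=\sum_{\beta\le\alpha}\mu_{S,\beta}\,\mu_{S',\alpha-\beta}.\tag{5}$$

This is a multivariate form of the rule that Khosravi et al. [9, Proposition 4] use for the moments of an additive score at a product gate.

A *signature* records low-order moments at a grid of points $t_0$, rounded relative to the strength of the set. Relative rounding matters because an optimal set may consist of very many weak features.

**Proposition 3.** *In time $\mathrm{poly}(N,T,\log(1/\delta))$ one can compute, for any $S$, a string $\mathrm{sig}(S)$ of $O(\log\log n+T^{K-1}\log^K(T/\delta))$ bits with the following property. If $\mathrm{sig}(S)=\mathrm{sig}(S')$, then for all $A$ and all real $t$ with $\|t\|_\infty\le T$,*

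$$|M_{S,A}(t)-M_{S',A}(t)|\le\delta\,\big(\Delta_A(S)+\Delta_0/n\big).$$

The exponent $2K-1$ comes from this count. We will need about $\log^{K-1}(1/\varepsilon)$ grid points, as many moments at each point, and $\log(1/\varepsilon)$ bits for each moment.

### 4.2 SHORTLIST: Merging candidates along a tree

We place the features at the leaves of a complete binary tree and run Algorithm 1 at its root.

> **Algorithm 1** SHORTLIST($v$)
>
> 1. If $v$ is the leaf of feature $i$, return $\{\emptyset,\{i\}\}$.
> 2. Compute the lists $\mathcal L$ and $\mathcal L'$ of the two children of $v$.
> 3. Form all feasible unions $S\cup S'$ with $S\in\mathcal L$ and $S'\in\mathcal L'$.
> 4. For each signature that occurs, keep one union of least cost. Return the kept sets.

Sets are replaced at up to $n-1$ nodes, but the total error grows only with the depth of the tree. On a single level, weak sets incur small errors, while strong sets shrink the product by which the other errors are multiplied.

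**Proposition 4.** *For every feasible $S$, the root list contains a set $\hat S$ of no larger cost such that, for all $A$ and all real $t$ with $\|t\|_\infty\le T$,*

$$|M_{S,A}(t)-M_{\hat S,A}(t)|\le6\delta\Delta^*\log_2n .$$

**Proposition 5.** *For every prior, these sets satisfy $|I(S)-I(\hat S)|\le C\Delta^*(\delta\log n+e^{-T})$. The information gain of any feasible set can be estimated within $C\Delta^*(\delta+e^{-T})$ in time $\mathrm{poly}(N,T,1/\delta)$.*

We obtain Theorem 1 by returning the member of the root list with the largest estimate.

### 4.3 A matching lower bound

One might suspect that this running time is an artifact of keeping a set for every signature, and that a better algorithm would be polynomial in $1/\varepsilon$. Our next theorem rules this out. We use ETH through its standard consequence that 3-SAT formulas with $m$ variables and clauses cannot be decided in time $2^{o(m)}$ [8].

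**Theorem 2.** *Assume ETH, and fix any $K\ge2$. No deterministic algorithm finds a feasible set with $I(S)\ge\mathrm{OPT}-\varepsilon$ in time*

$$\mathrm{poly}(N)\cdot2^{o(\log^{2K-1}(1/\varepsilon))}.$$

*This holds for the uniform prior and unit costs. For $K=2$, it holds even if each feature takes at most nine values.*

Since $\mathrm{OPT}\le\ln K$, the same bound applies to $(1-\varepsilon)$-approximations.

The reduction uses features that are informative only with a very small probability. The conditional entropy is then nearly a quadratic function of the selection. We show that its quadratic part has $q^{2K-2}$ positive directions that remain visible at precision $2^{-O(q)}$. Each direction can test an equation between $q$-digit integers, so together they test $q^{2K-1}$ constraints. Appendix A.5 gives the construction.

## 5 Moment signatures in action

### 5.1 Selecting features in latent class models

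Suppose that the features and a finitely valued target $Y$ are independent given a *hidden* variable $Z$ with $K$ states. The information $I(Y;\mathbf X_S)$ need not be submodular. For example, let $Z$ be two uniform bits, let each feature copy one of them, and let $Y$ be their parity. Neither feature is informative alone, but together they determine $Y$. Algorithm 1 still applies, because its list does not depend on the prior.

**Corollary 1.** *In this model, a feasible set that maximizes $I(Y;\mathbf X_S)$ within an additive $\varepsilon$ can be found within the time bound of Theorem 1.*

Taking $Y=Z$ shows that Theorem 2 applies here as well.

### 5.2 Selecting features for accuracy

For two classes, replacing $\varphi$ by $\min(a_1,a_2)$ in Equation 1 turns $L(S)$ into the error probability of the Bayes classifier that observes $\mathbf X_S$. The kernel of this function decays only polynomially, which changes the complexity.

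**Theorem 3.** *For $K=2$, a feasible set whose Bayes error is within $\varepsilon$ of the minimum can be found in time $\mathrm{poly}(N)\cdot2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$. Unless P = NP, it cannot be found in time $\mathrm{poly}(N,1/\varepsilon)$, even for the uniform prior, unit costs and features with at most nine values.*

At precision $1/\mathrm{poly}(N)$, selecting for accuracy is thus NP-hard, while selecting for information takes quasi-polynomial time.

## 6 Related Work

The closest results on our problem are those of Krause and Guestrin. Besides the greedy guarantee and its tightness for large targets [12], they proved that exactly optimizing decision-theoretic value of information in naive Bayes models is PP-hard [13]. Chen et al. [3] obtain a factor of $1-1/e$ for the area under the ROC curve. Askari et al. [1] select features by training likelihood, which is a different objective. Approximation schemes for total variation distance [5, 2] can evaluate a given set of features, but do not search among sets.

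The closest algorithmic technique is due to Li and Deshpande [15]. They maximize the expected utility of a sum of independent variables by approximating the utility with exponentials and tracking their expectations. The number of exponentials appears in the exponent of $n$ in their running time. Li and Yuan [16] treat similar problems by Poisson approximation. Our relative rounding along a balanced tree is what separates the dependence on $n$ from the dependence on $\varepsilon$.

Several other ingredients are classical. Keeping the cheapest solution for each rounded state follows knapsack approximation schemes [7]. Covering analytic functions by rounded Taylor coefficients is standard in metric entropy [11], and moments give quasi-polynomial covers for sums of indicators [4]. Our reduction starts from the textbook encoding of 3-SAT as subset sum. Packing constraints into fewer equations is also used in lower bounds for integer programming [10].

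## 7 Conclusion

We determined the cost of near-optimal feature selection by information gain in naive Bayes models with a fixed number of classes. Under ETH, the dependence on the precision is $2^{\Theta(\log^{2K-1}(1/\varepsilon))}$, and the same holds for latent class models. Our lower bound uses features with nine values for two classes, and larger domains for more classes. Whether Boolean features allow a smaller exponent remains open, as does the corresponding question for adaptive selection.

# Supplement

## A Proofs

### A.1 Proofs of Propositions 1 and 2

**Proposition 1.** Integration by parts and Frullani's integral give

$$s\ln s=\int_0^\infty\big(e^{-sr}-1+s(1-e^{-r})\big)\frac{dr}{r^2}.$$

With $u_y=1-e^{-ra_y}$, it follows that

$$\varphi(a)=\int_0^\infty\Big(\prod_y(1-u_y)-1+\sum_yu_y\Big)\frac{dr}{r^2}.$$

Expanding the product proves the first identity.

Both sides of the second identity vanish if $a_y=0$ for some $y\in A$, so assume otherwise. Let $g(u)=e^{-u/k}(1-\exp(-e^u))$, which is integrable. For real $s$ and $w=1/k+\mathrm is$,

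$$\hat g(s)=\int g(u)e^{-\mathrm isu}\,du=\int_0^\infty r^{-w-1}(1-e^{-r})\,dr=\frac{\Gamma(1-w)}{w}.$$

The Gamma function has no zeros. By Stirling's formula, $|\hat g(s)|$ is therefore within constant factors of $(1+|s|)^{-1/2-1/k}e^{-\pi|s|/2}$. Since $|t_k|\le\|t\|_1$, the bounds on $\kappa_A$ follow.

Substituting $r=e^u$ gives

$$G_A(a)=\prod_{y\in A}a_y^{1/k}\int\prod_{y\in A}g(u+\ln a_y)\,du .$$

Apply Fourier inversion to the first $k-1$ factors and exchange the integrals, which converge absolutely. The integral over $u$ equals $\hat g(t_k)a_k^{\mathrm it_k}$, proving the second identity. Equation 3 follows from Equation 1 and $M_{\emptyset,A}=1$. $\square$

**Proposition 2.** Part 1 is the triangle inequality. In the strip of part 2, the numbers $\mathrm{Re}\,z_y$ are positive and sum to one. Hence $|a^z|\le\sum_y(\mathrm{Re}\,z_y)a_y$, and summing over assignments gives $|M_{S,A}|\le1$.

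For $a\in\mathbb R_{\ge0}^A$, let $V(a)=(\sqrt{\max a}-\sqrt{\min a})^2$. We claim that

$$\frac1k\sum_ya_y-\prod_ya_y^{1/k}\ge\frac{V(a)}k,\qquad\Big|\sum_yz_ya_y-a^z\Big|\le C\|z\|_1^2\,V(a).\tag{6}$$

For the first inequality, replace the largest and the smallest entry by their geometric mean. This preserves the overall geometric mean and lowers the arithmetic mean by $V(a)/k$. Now apply the AM–GM inequality.

For the second, scale $a\ne0$ so that $\max a=1$, and note that $\|z\|_1\ge1$. If $\min a\le1/e$, the left side is at most $\|z\|_1+1$, while $V(a)\ge(1-e^{-1/2})^2$. Otherwise $u=\ln a$ lies in $[-1,0]^A$, and

$$\sum_yz_ya_y-a^z=\sum_yz_y(e^{u_y}-1-u_y)-(e^{z\cdot u}-1-z\cdot u).$$

We have $|e^s-1-s|\le|s|^2/2$ whenever $\mathrm{Re}\,s\le0$. The modulus above is thus at most $\|z\|_1^2\|u\|_\infty^2$, while $V(a)\ge\|u\|_\infty^2/9$. This proves the claim.

Let $\bar V$ be the sum of $V$ over the vectors $p(\mathbf x_S)$ restricted to $A$. Summing Equation 6 gives

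$$\bar V\le k\Delta_A(S),\qquad|1-M_{S,A}(t)|\le C\|z\|_1^2\,\bar V,$$

which proves part 2.

For part 3, let $\bar p=\sum_y\theta_yp_y$. The standard inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ yields

$$I(S)=\sum_y\theta_y\mathrm{KL}(p_y\|\bar p)\ge\theta_{\min}\sum_{\mathbf x_S}\sum_y\big(\sqrt{p_y}-\sqrt{\bar p}\big)^2\ge\theta_{\min}\bar V/2 .$$

Finally, the bound on $|1-M_{S,A}|$ at $t=0$ gives $\Delta_A(S)\le C\bar V$. $\square$

### A.2 Proof of Proposition 3

The signature contains the following data for each $A$.

First, it contains a power of two $s$ that lies between $\Delta_A(S)+\Delta_0/n$ and four times that number. Equation 2 implies $\Delta_A(S)\le n\Delta_0$, so $s$ has $O(\log n)$ possible values.

Second, for each $t_0\in\rho\mathbb Z^{k-1}$ with $\|t_0\|_\infty\le T+1$, consider

$$F(u)=\frac{1-M_{S,A}(t_0+\rho u)}s=\sum_\alpha f_\alpha u^\alpha .$$

By Proposition 2, $|F|\le CT^2$ on the unit polydisc. Cauchy's estimate gives $|f_\alpha|\le CT^2$. Let $\delta'=\delta/2^{K+3}$. For each $\alpha\in\{0,\dots,J-1\}^{k-1}$, we record a point of $\delta'(\mathbb Z+\mathrm i\mathbb Z)$ within $\delta'$ of $f_\alpha$.

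Suppose that $S$ and $S'$ have the same signature. Every real $t$ with $\|t\|_\infty\le T$ equals $t_0+\rho u$ for a grid point $t_0$ and some $\|u\|_\infty\le1/2$. At this $u$, the two functions $F$ differ by at most

$$2\delta'\,2^{k-1}+2CT^2(k-1)\,2^{-J}2^{k-1}\le\delta/4$$

for a suitable $J=O(\log(T/\delta))$. Multiplying by $s$ gives the stated bound. There are $O(T^{K-1}J^{K-1})$ recorded coefficients, each with $O(\log(T/\delta))$ bits.

It remains to bound the running time. Some feature has two different conditional probabilities for one of its values, so Equation 6 gives $\Delta_0\ge2^{-O(N)}$. It therefore suffices to compute the moments and strengths within $\delta2^{-O(N)}$. We use Equation 4 for single features and apply Equation 5 at most $n$ times. All true moments have modulus at most one, by Proposition 2 and Cauchy's estimate. Each convolution thus increases the largest numerical error by a factor of $O(J^{K-1})$, and polynomially many bits of working precision suffice. $\square$

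### A.3 Proofs of Propositions 4 and 5

**Proposition 4.** For the leaf $v$ of feature $i$, let $S_v=S\cap\{i\}$. For an inner node $v$, let $U_v$ be the union of the sets assigned to its children, and let $S_v$ be the set kept for $\mathrm{sig}(U_v)$. By induction, $U_v$ and $S_v$ cost no more than the part of $S$ below $v$. In particular, $U_v$ is among the unions that the algorithm forms.

Let $S^j$ be the union of the sets $S_v$ at height $j$. Every $S^j$ is feasible, $S^0=S$, and we take $\hat S=S^{\log_2n}$.

Fix $A$, $t$ and a height $j\ge1$. Let $v$ range over the nodes at that height, and put $\Delta_v=\Delta_A(U_v)$ and $\sigma=\sum_v\Delta_v$. By Equation 2,

$$M_{S^{j-1},A}=\prod_vM_{U_v,A},\qquad M_{S^j,A}=\prod_vM_{S_v,A}.$$

By Proposition 3, the two factors at $v$ differ by at most $\delta(\Delta_v+\Delta_0/n)$. By Proposition 2 and $\delta\le1/2$, both have modulus at most $\exp(-\Delta_v/2+\delta\Delta_0/n)$. A product of these bounds over all nodes but one is at most $e^{1-\sigma/2}$. Replacing one factor at a time gives

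$$|M_{S^{j-1},A}(t)-M_{S^j,A}(t)|\le e\delta\,(\sigma e^{-\sigma/2}+\Delta_0).$$

Since $\sigma\le2\sinh(\sigma/2)$,

$$\sigma e^{-\sigma/2}\le1-e^{-\sigma}\le1-\prod_v(1-\Delta_v)=\Delta_A(S^{j-1})\le\Delta^* .$$

Each level therefore contributes at most $2e\delta\Delta^*\le6\delta\Delta^*$. $\square$

**Proposition 5.** We use Equation 3, where $|\theta^z|\le1$. For a feasible set, Propositions 1 and 2 bound the part of the integral with $\|t\|_\infty>T$ by

$$C\Delta^*\int_{\|t\|_\infty>T}(1+\|t\|_\infty^2)\,e^{-3\|t\|_1/2}\,dt\le C\Delta^*e^{-T}.$$

On the remaining cube, we apply Proposition 4 and $\int|\kappa_A|\le C$. This proves the first claim.

Both $\kappa_A$ and $\theta^z$ are analytic and bounded by a constant on the strip of Proposition 2. By Cauchy's estimate, the integrand has gradient at most $CT^2\Delta^*$ on the cube. A Riemann sum of mesh $\delta/T^{K+1}$ thus has error at most $C\delta\Delta^*$. We evaluate the integrand at each mesh point within $\delta\Delta_0/T^K$, using Equation 2. This takes time $\mathrm{poly}(N,T,1/\delta)$. $\square$

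### A.4 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Take $T=\lceil\ln(C'/\varepsilon)\rceil$ and $\delta=\varepsilon/(C'\log_2n)$ for a large constant $C'$. Apply Proposition 5 to an optimal set. The listed set with the largest estimate then loses at most $C\varepsilon\Delta^*/C'$. We have $\Delta^*\le1$, and Proposition 2 gives $\theta_{\min}\Delta^*\le C\cdot\mathrm{OPT}$. Both guarantees follow when $C'$ is large enough.

By Proposition 3, a signature has

$$O\big(\log^{2K-1}(1/\varepsilon)+(\log\log n)^{2K-1}\big)$$

bits. Every list therefore has size $n^{o(1)}\,2^{O(\log^{2K-1}(1/\varepsilon))}$. Each of the $n-1$ inner nodes examines at most the square of this number of unions, which gives the running time. $\square$

**Corollary 1.** Run Algorithm 1 with $Z$ as the class variable. Conditional independence and the chain rule give

$$I(Y;\mathbf X_S)=I(Z;\mathbf X_S)-\sum_y\Pr(y)\,I(Z;\mathbf X_S\mid Y=y).$$

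Every term on the right is an information gain for the same features under some prior on $Z$. The set $\hat S$ does not depend on the prior, and the absolute values of the coefficients sum to two. Both parts of Proposition 5 therefore hold for $I(Y;\mathbf X_S)$ with twice the error. We conclude as above. $\square$

### A.5 Proof of Theorem 2

We first turn a formula into a system of equations. We then encode such systems by features, given a suitable positive definite quadratic form. The last step constructs that form.

**From formulas to equations.** Take a 3-SAT formula. We may assume that each literal occurs at most twice: replace each repeated variable by one copy per occurrence, and link the copies by a cycle of implications. This increases the size by a constant factor.

Create a group of two items for each variable, one per literal. Create a group of three items for each clause, with slack values $0$, $1$ and $2$. Each item is a vector with two kinds of coordinates.

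- Each group has a coordinate with target $1$, to which each of its items contributes $1$.
- Each clause has a coordinate with target $3$. Its literals contribute $1$, and its slack items contribute their values.

Some set of items meets all targets if and only if the formula is satisfiable. Every such set has exactly $B$ items, where $B$ is the number of groups. The number $m$ of coordinates and the number $n$ of items are linear in the size of the formula.

In each coordinate, all items together contribute at most $6$. We can therefore pack $q$ coordinates into one integer in base $8$, and no carries occur. Whenever $Dq\ge m$, this gives vectors $v_1,\dots,v_n,b\in\{0,\dots,8^q\}^D$ and the equivalent system

$$\sum_{i\in S}v_i=b.\tag{7}$$

Each $v_i$ has at most three nonzero entries.

**Features as formal sums.** Until Lemma 3, $\varphi$ may be either the entropy function or, for $K=2$, the minimum. In both cases it is homogeneous, vanishes on the coordinate axes, and satisfies $0\le\varphi(a)\le\varphi(\mathbf1)\|a\|_\infty$.

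Consider finite formal sums $\xi=\sum_ac_a[a]$, with $a\in\mathbb R_{\ge0}^K$ and real coefficients, multiplied by the rule $[a][a']=[a\circ a']$. Define

$$\mathrm{mass}(\xi)=\sum_ac_aa,\qquad\varphi(\xi)=\sum_ac_a\varphi(a),\qquad\|\xi\|=\sum_a|c_a|\,\|a\|_\infty .$$

The mass is multiplicative under $\circ$, the norm is submultiplicative, and $|\varphi(\xi)|\le\varphi(\mathbf1)\|\xi\|$.

A sum with nonnegative coefficients and mass $\mathbf1$ describes a feature, which takes value $a$ with probability $c_aa_y$ in class $y$. For features $F_1,\dots,F_n$ and the uniform prior, homogeneity gives

$$K\cdot L(S)=\varphi\Big(\prod_{i\in S}F_i\Big).\tag{8}$$

Let $e_y$ be the unit vectors, and put $\tau=\sum_y[e_y]-[\mathbf1]$. This sum has mass zero, and $\varphi(\tau\xi)=-\varphi(\xi)$ for every $\xi$.

We call $\zeta_1,\dots,\zeta_D$ a *$(D,R)$-frame* if each $\zeta_j$ has at most $R$ terms, norm at most $R$, mass zero and $\varphi(\zeta_j)=0$, and if

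$$\varphi\Big(\big(\textstyle\sum_jc_j\zeta_j\big)^2\Big)\ge\|c\|_2^2\qquad\text{for all }c\in\mathbb R^D .$$

**Lemma 1.** *Suppose there is a $(D,R)$-frame with $R\ge\max(n,D,8^q)$. Then there are $n$ features with $\mathrm{poly}(R)$ values each, a number $h$ and a number $\eta=R^{-C}$ with the following property. For every $S$ of size $B$, we have $K\cdot L(S)\le h+\eta^2/16$ if $S$ solves Equation 7, and $K\cdot L(S)\ge h+7\eta^2/16$ otherwise.*

*Proof.* Put $\chi_i=\sum_jv_{ij}\zeta_j$, $\chi_S=\sum_{i\in S}\chi_i$ and $\chi_*=\sum_jb_j\zeta_j$. Let $\beta_+$ be the sum of the negative terms of all the $\chi_i$, with their signs reversed. Set

$$\beta=\beta_++\sum_y\big(\|\beta_+\|-\mathrm{mass}(\beta_+)_y\big)[e_y]-\|\beta_+\|\,[\mathbf1].$$

Each $\chi_i+\beta$ has mass zero, and its coefficients are nonnegative except at $[\mathbf1]$. Define numbers $s_i$ by

$$\varphi(\mathbf1)\,s_i=\bar s+(B-1)\varphi(\chi_i\beta)-\tfrac12\varphi(\chi_i^2)+\varphi(\chi_i\chi_*),$$

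where $\bar s=\mathrm{poly}(R)$ is large enough to make them all nonnegative. The features are

$$F_i=[\mathbf1]+\eta(\chi_i+\beta)+\eta^2s_i\tau .$$

Let $\Lambda=\mathrm{poly}(R)$ be at least one and bound all the norms $\|\chi_i+\beta\|$ and $\|s_i\tau\|$. If $B\Lambda\eta\le1/2$, each $F_i$ has nonnegative coefficients and mass $\mathbf1$.

Expand Equation 8 in powers of $\eta$. The constant term is $\varphi(\mathbf1)$, and the coefficient of $\eta$ is $B\varphi(\beta)$. The coefficient of $\eta^2$ is

$$\tfrac12\varphi(\chi_S^2)-\tfrac12\sum_{i\in S}\varphi(\chi_i^2)+(B-1)\varphi(\chi_S\beta)+\binom B2\varphi(\beta^2)-\varphi(\mathbf1)\sum_{i\in S}s_i .$$

By the choice of $s_i$, this equals $\tfrac12\varphi((\chi_S-\chi_*)^2)$ plus a number independent of $S$. The quantity $\varphi((\chi_S-\chi_*)^2)$ is zero if $S$ solves Equation 7. Otherwise it is at least $\|\sum_{i\in S}v_i-b\|_2^2\ge1$.

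The coefficient of $\eta^r$ in $\prod_{i\in S}F_i$ has norm at most the corresponding coefficient of $(1-\Lambda\eta)^{-B}$, which is at most $(B\Lambda)^r$. The terms with $r\ge3$ therefore contribute at most $2\varphi(\mathbf1)(B\Lambda\eta)^3$ in absolute value. This is at most $\eta^2/16$ for $\eta=R^{-C}$ with $C$ large enough. $\square$

**Constructing frames.** Let $d=K-1$. For $l\in\mathbb R^d$, define

$$a(l)=e^{-(l_1+\dots+l_d)/K}\,(e^{l_1},\dots,e^{l_d},1).$$

This vector has geometric mean one, and $a(l)\circ a(l')=a(l+l')$. For $A=[K]$ we have $a(l)^z=e^{\mathrm it\cdot l}$.

With two classes, $\varphi(a)=\int\kappa(t)a^z\,dt$, where

$$\kappa(t)=\frac2{(1+4t^2)\cosh\pi t}\ \text{ for entropy},\qquad\kappa(t)=\frac2{\pi(1+4t^2)}\ \text{ for the minimum}.\tag{9}$$

The first case is Proposition 1. The second holds because $\min a(l)=e^{-|l|/2}$ is the characteristic function of this Cauchy density.

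**Lemma 2.** *Let $K=2$. Entropy has a $(q^2,2^{O(q)})$-frame, and the minimum has an $(m,\mathrm{poly}(m))$-frame. With these frames, the features of Lemma 1 take at most nine values.*

*Proof.* For a positive integer $w$ and $j=1,\dots,D$, put $l_j=j/w$ and $r_j=2\varphi(a(l_j))/\varphi(\mathbf1)$. Let

$$\zeta_j=[a(l_j)]+[a(-l_j)]-r_j[\mathbf1]+\big(r_j-2\cosh(l_j/2)\big)\big([e_1]+[e_2]\big).$$

It has mass zero, $\varphi(\zeta_j)=0$ and norm $O(e^{D/(2w)})$. The map $\sum c_a[a]\mapsto\sum c_aa^z$ is multiplicative, and it sends $\zeta_j$ to the real number $2\cos(tl_j)-r_j$. Both kernels are positive and decrease with $|t|$. Orthogonality on $[-\pi w,\pi w]$ therefore gives

$$\varphi\Big(\big(\textstyle\sum_jc_j\zeta_j\big)^2\Big)=\displaystyle\int\kappa(t)\Big(\sum_jc_j\big(2\cos(tl_j)-r_j\big)\Big)^2dt\ge4\pi w\,\kappa(\pi w)\,\|c\|_2^2 .$$

Rescale each $\zeta_j$ by $(4\pi w\kappa(\pi w))^{-1/2}$. For entropy take $w=q$ and $D=q^2$. For the minimum take $w=D=m$.

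In Lemma 1, the sums $\beta$ and $\tau$ now involve only $\mathbf1$, $e_1$ and $e_2$. Each $\chi_i$ adds at most six further vectors. $\square$

For more classes, the kernels are complex and enter with alternating signs, so this positivity is lost. We instead build two families that are dual to each other, and move them apart until only their mutual interaction remains.

**Lemma 3.** *For every $K\ge2$, entropy has a $(q^{2K-2},2^{O(q)})$-frame.*

*Proof.* *Step 1: isolating the term $A=[K]$.* Let

$$\omega=\prod_{y=1}^K\big([\mathbf1]-[\mathbf1+e_y]\big).$$

Its mass is the coordinatewise product of the vectors $-e_y$, which is zero. If $y\notin A$, then $G_A$ ignores coordinate $y$, so its linear extension vanishes on all multiples of $[\mathbf1]-[\mathbf1+e_y]$. Hence $\varphi(\omega\xi)=(-1)^KG_{[K]}(\omega\xi)$ for every $\xi$. By Proposition 1,

$$\psi(l)\triangleq\varphi(\omega^2[a(l)])=\int\tilde\kappa(t)e^{\mathrm it\cdot l}\,dt,\qquad\tilde\kappa=(-1)^K\kappa_{[K]}\prod_y(1-2^{z_y})^2 .$$

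Since $2^{1/K}-1\le|1-2^{z_y}|\le3$, the function $\tilde\kappa$ obeys the bounds of Proposition 1. In particular, $\psi$ is Lipschitz.

We also need decay in $l$. For $0<\gamma<1$, the function $g_\gamma(s)=s^{-\gamma}(1-e^{-s})$ is at most one and is integrable against $ds/s$. If $\gamma_1,\dots,\gamma_K\in(0,1)$ sum to one and $a$ is positive, then

$$G_{[K]}(a)=\prod_ya_y^{\gamma_y}\int_0^\infty\prod_yg_{\gamma_y}(a_yr)\frac{dr}r\le\prod_ya_y^{\gamma_y}\int_0^\infty g_{\gamma_1}(s)\frac{ds}s .$$

Take $\gamma_y=3/(2K)$ at a smallest entry of $a$, $1/(2K)$ at a largest entry, and $1/K$ elsewhere. This bounds $G_{[K]}(a)$ by $C(\min a/\max a)^{1/(2K)}$ times the geometric mean of $a$. Multiplication by the terms of $\omega$ or $\omega^2$ changes entries only by constant factors. Therefore

$$|\psi(l)|,\ |\varphi(\omega[a(l)])|\le Ce^{-\|l\|_\infty/(2K)}.\tag{10}$$

*Step 2: a dual family.* Let $l_1,\dots,l_D$ enumerate the points of $\frac1q\{1,\dots,q^2\}^d$, so that $D=q^{2K-2}$. For a unit vector $c\in\mathbb R^D$, put $f_c(l)=\sum_jc_j\psi(l+l_j)$.

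On $[-\pi q,\pi q]^d$, the functions $e^{\mathrm it\cdot l_j}$ are orthogonal and $|\tilde\kappa|\ge2^{-O(q)}$. By Plancherel's theorem,

$$\|f_c\|_2^2=(2\pi)^d\int|\tilde\kappa(t)|^2\,\Big|\sum_jc_je^{\mathrm it\cdot l_j}\Big|^2dt\ge2^{-O(q)} .$$

Equation 10 gives $\|f_c\|_1\le C\sqrt D$. Hence $\|f_c\|_\infty\ge\|f_c\|_2^2/\|f_c\|_1\ge2^{-O(q)}$.

By Equation 10 again, this maximum is attained in a cube $[-C_1q,C_1q]^d$. Also, $f_c$ is $C\sqrt D$-Lipschitz. So there is a single grid $\mathcal G$ in this cube, with $2^{O(q)}$ points, on which every $|f_c|$ reaches at least half its maximum.

It follows that the real matrix $\Psi=(\psi(g+l_j))_{g\in\mathcal G,\,j\le D}$ has least singular value at least $2^{-O(q)}$. Its pseudoinverse $W$ satisfies $W\Psi=\mathrm{Id}_D$, and its entries have modulus at most $2^{O(q)}$.

*Step 3: separating the families.* For $\lambda>0$, let $u=(\lambda,0,\dots,0)\in\mathbb R^d$ and

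$$\xi_j=\omega\Big([a(l_j+u)]+\sum_{g\in\mathcal G}W_{jg}\,[a(g-u)]\Big).$$

The shifts cancel in the cross terms of $\xi_i\xi_j$. Since $W\Psi=\mathrm{Id}_D$,

$$\varphi(\xi_i\xi_j)=2\cdot\mathbb 1\{i=j\}+\psi(l_i+l_j+2u)+\sum_{g,g'}W_{ig}W_{jg'}\,\psi(g+g'-2u).$$

By Equation 10, the last two terms and $\varphi(\xi_j)$ have modulus at most $2^{O(q)}e^{-\lambda/(2K)}$, with constants independent of $\lambda$.

Finally, let $\zeta_j=\xi_j+\varphi(\xi_j)\tau/\varphi(\mathbf1)$. Then $\zeta_j$ has mass zero, $\varphi(\zeta_j)=0$, and

$$\varphi(\zeta_i\zeta_j)=\varphi(\xi_i\xi_j)-\varphi(\xi_i)\varphi(\xi_j)/\varphi(\mathbf1).$$

Take $\lambda=C_2q$ with $C_2$ large. The symmetric matrix $(\varphi(\zeta_i\zeta_j))$ is then within $1/D$ of $2\,\mathrm{Id}_D$ in every entry, so its eigenvalues are at least one. Each $\zeta_j$ has $2^{O(q)}$ terms and norm $2^{O(q)}$. $\square$

**Completing the reduction.** Set $q=\lceil m^{1/(2K-1)}\rceil$ and $D=q^{2K-2}$, so that $Dq\ge m$. Use the frame of Lemma 2 if $K=2$, and that of Lemma 3 otherwise. Apply Lemma 1 with $R=2^{\Theta(q)}$. Give each feature unit cost, let the budget be $B$, and put $\varepsilon=\eta^2/(16K)=2^{-\Theta(q)}$.

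We must round the probability tables to rationals. If two joint distributions are at total variation distance at most $\gamma\le1/2$, their conditional entropies differ by at most $2\gamma+\gamma\ln(K/\gamma)$. To see this, recall that conditional entropy is the least expected log loss of a predictor. Mixing the optimal predictor for either distribution with weight $\gamma$ of the uniform one raises its loss by at most $2\gamma$, and bounds the loss pointwise by $\ln(K/\gamma)$.

Rounding each table to $O(q)$ bits, on the same set of values, therefore changes every $L(S)$ by at most $\varepsilon$. The rounded tables can be computed in time $2^{O(q)}$. Indeed, they are given by the formulas above, which involve exponentials, logarithms and at most one pseudoinverse, of a matrix with $2^{O(q)}$ bounded entries and least singular value at least $2^{-O(q)}$. In particular, $N\le2^{O(q)}$.

Run the assumed algorithm on the rounded model. Extend its output to a set $S$ of size $B$, which cannot increase the loss in that model. If Equation 7 has a solution $S^*$, then in the unrounded model

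$$K\cdot L(S)\le K\cdot L(S^*)+3K\varepsilon\le h+\eta^2/4 .$$

By Lemma 1, $S$ then solves Equation 7 too. Checking this equation for $S$ thus decides satisfiability, in total time

$$2^{O(q)}\cdot2^{o(q^{2K-1})}=2^{o(m)} .$$

This contradicts ETH. $\square$

### A.6 Proof of Theorem 3

By Equation 9, the Bayes error is $L(S)=\int\kappa(t)\,\theta^zM_{S,[2]}(t)\,dt$ with $\kappa(t)=2/(\pi(1+4t^2))$. The region $|t|>T$ contributes $O(1/T)$, and $\kappa$ is analytic and bounded for $|\mathrm{Im}\,t|\le\rho=1/4$. The proof of Proposition 5 therefore applies with total error $O(\delta\log n+1/T)$.

Take $T=\Theta(1/\varepsilon)$ and $\delta=\Theta(\varepsilon/\log n)$, and return the listed set with the smallest estimated error. Signatures now have $O(\varepsilon^{-1}\log^2(\varepsilon^{-1}\log n))$ bits. This is $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ if $\log n\le\varepsilon^{-2}$, and $O(\log n)$ otherwise. The running time follows.

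For hardness, use Equation 7 with $q=1$ and $D=m$, together with the frame for the minimum from Lemma 2. Lemma 1 gives features with at most nine values and $\eta=1/\mathrm{poly}(m)$. Put $\varepsilon=\eta^2/32$. The Bayes error changes by at most the total variation distance between the joint distributions, so rounding the tables to $O(\log m)$ bits changes it by at most $\varepsilon$. As at the end of Appendix A.5, an $\varepsilon$-optimal set decides satisfiability. An algorithm running in time $\mathrm{poly}(N,1/\varepsilon)$ would therefore imply P = NP. $\square$
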